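# A Short Proof of the Guarantees for Smoothed High-Quantile Regression under Data Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the main theorem of *Smoothed High-Quantile Regression in Low and High Dimensions under Data Contamination*. The theorem provides an error bound, uniqueness of the estimator, and exponential convergence of gradient descent in the presence of arbitrary outliers. The original argument rests on uniform convergence of the sample gradient and Hessian. Ours uses the variance of the gradient at a single point and one union bound for the curvature, after which every assertion follows from an averaged Hessian. The same curvature lemma also gives the high-dimensional theorem. As by-products, one sample size condition is removed and the dependence of the bias on the quantile level is improved.

*Keywords:* contaminated data, convexity, gradient descent, high-quantile regression, smoothed quantile regression

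## 1 Introduction

Quantile regression, introduced by Koenker and Bassett (1978), minimizes a loss that is convex but not differentiable. Fernandes et al. (2021) showed that convolution with a kernel makes the loss smooth and keeps it convex. He et al. (2023) and Tan et al. (2022) developed the nonasymptotic theory in low and high dimensions, for a fixed quantile level and clean data. The paper named in the abstract, hereafter SHQR, allows a level close to the boundary together with the gross errors of Huber (1964). Its main result is Theorem 3.3, and its Theorem 3.7 is the sparse extension.

SHQR follows a program that Mei et al. (2018) and Zhang et al. (2022) designed for nonconvex losses. It first describes the population risk over the whole feasible ball. It then transfers that description to the sample through uniform laws for the gradient and the Hessian (its Lemma 3.2), and it needs two more uniform laws in high dimensions (its Lemma 3.6). Our comparison is with this route as laid out in the main text, since the supplement of SHQR was not available to us.

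We dispense with all four laws by using the fact that the Hessian is an average of positive semidefinite matrices. This has three consequences. Outliers can be discarded from a lower bound on curvature. The lower tail of the curvature is controlled by two moments. Finally, curvature near the true parameter determines the direction of the gradient everywhere else, so the gradient has to be estimated at only one point.

The ingredients have precedents. Combining the gradient at the truth with local curvature is a standard device for convex M-estimators; see Negahban et al. (2012) and He et al. (2023), and Chinot (2019) for related localization with contaminated responses. The closest argument is that of d'Orsi et al. (2021) for the Huber loss. Their Hessian bound keeps only observations for which both the noise and the shift in the fit are small. Here that would give a neighborhood on the scale of the bandwidth, which is smaller than the theorem requires, so we keep the shift inside the kernel. The lower tail bound is that of Maurer (2003), and Oliveira (2016) exploited the same phenomenon for quadratic forms. The analysis of gradient descent by an averaged Hessian is classical (Polyak, 1987). In high dimensions we count active coordinates as in Zhang and Huang (2008) and Bickel et al. (2009), and certify uniqueness as in Wainwright (2009). All of these steps are proved below. We quote only the volume bound for nets and, in high dimensions, Hoeffding's inequality.

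Section 2 gives the setting, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean norm and $B(a,t)$ for the closed Euclidean ball with center $a$ and radius $t$.

## 2 Smoothed High-Quantile Regression with Data Contamination

Let $(y_i,\mathbf x_i)\in\mathbb R\times\mathbb R^p$, $i=1,\dots,n$, with $n\ge2$, be independent and identically distributed with

$$y_i=\langle\theta_0,\mathbf x_i\rangle+\epsilon_i. \tag{1}$$

Given $\mathbf x$, the law of $\epsilon$ is $(1-\delta)f_0+\delta g$ with $\delta\in[0,1/2]$. The density $f_0(\cdot\mid\mathbf x)$ has distribution function $F_0(\cdot\mid\mathbf x)$ with $F_0(0\mid\mathbf x)=1-\alpha$. The outlier law $g$ is arbitrary and may depend on $\mathbf x$.

For a kernel $K$ and a bandwidth $h>0$, put $K_h(t)=K(t/h)/h$. Let $\phi_h$ be the convolution of $K_h$ with the check function $(1-\alpha)t^++\alpha(-t)^+$. The estimator solves

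$$\min_{\|\theta\|\le r}\hat R_n(\theta),\qquad \hat R_n(\theta)=\frac1n\sum_{i=1}^n\phi_h(y_i-\langle\theta,\mathbf x_i\rangle). \tag{2}$$

With $\psi_h(t)=\phi_h'(t)=\int_{-\infty}^tK_h(u)\,du-\alpha\in[-1,1]$, we have

$$\nabla\hat R_n(\theta_0)=-\frac1n\sum_{i=1}^n\psi_h(\epsilon_i)\mathbf x_i,\qquad 
\nabla^2\hat R_n(\theta)=\frac1n\sum_{i=1}^nK_h(\epsilon_i-\langle\theta-\theta_0,\mathbf x_i\rangle)\,\mathbf x_i\mathbf x_i^\top. \tag{3}$$

The population risk is $R(\theta)=\mathbf E\{\hat R_n(\theta)-\hat R_n(\theta_0)\}$. The centering keeps it finite for every $g$ and does not affect its derivatives.

**Assumption 1.**

(a) $K$ is a symmetric probability density that is bounded by $L$ and $L$-Lipschitz. The moments $\mu_1=\int|t|K(t)\,dt$ and $\mu_2=\int_0^\infty t^2K(t)\,dt$ are finite.

(b) $\mathbf E\mathbf x=0$ and $\mathbf Ee^{\langle u,\mathbf x\rangle}\le e^{\tau^2\|u\|^2/2}$ for all $u\in\mathbb R^p$.

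(c) $\lambda_{\min}(\mathbf E\mathbf x\mathbf x^\top)\ge\gamma\tau^2$ for some $0<\gamma\le1$.

(d) For every $\mathbf x$, the density $f_0(\cdot\mid\mathbf x)$ is $\ell$-Lipschitz and $f_0(0\mid\mathbf x)\ge m_0>0$.

These conditions are implied by Assumption 1 of SHQR, and the quantile level enters through $m_0$. Enlarging $L$ if necessary, we take $L\ge1$. We will use $\mu_1^2\le2\mu_2$, which is the Cauchy–Schwarz inequality. We will also use $m_0^2\le\ell$, which follows by integrating $f_0(t\mid\mathbf x)\ge(m_0-\ell|t|)^+$.

## 3 Main Results

### 3.1 The Low-Dimensional Case

Define a bias level $b$, a radius $r_0$, two curvature levels $\kappa$ and $\Lambda$, and their ratio $q$ by

$$b=\ell\mu_2h^2+\frac{\delta}{1-\delta},\quad r_0=\frac{\gamma m_0}{32\ell\tau},\quad \kappa=\frac{(1-\delta)\gamma\tau^2m_0}{8},\quad \Lambda=\frac{16L\tau^2}{h},\quad q=\frac\kappa\Lambda=\frac{(1-\delta)\gamma m_0h}{128L}.$$

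The first lemma contains all that we need about the population.

**Lemma 3.1.** *Under Assumption 1:*

(a) $\|\nabla R(\theta_0)\|\le(1-\delta)\tau b$ *and* $\mathbf E\|\nabla\hat R_n(\theta_0)-\nabla R(\theta_0)\|^2\le\tau^2p/n$.

(b) *If $\ell\mu_1h\le m_0/2$, then $\lambda_{\min}\{\nabla^2R(\theta)\}\ge2\kappa$ on $B(\theta_0,2r_0)$, and $q\le1/32$.*

The second lemma says that the sample retains half of this curvature. We state it for a subspace so that it can be reused in Section 3.2. In the present subsection $V=\mathbb R^p$.

**Lemma 3.2.** *Suppose that Assumption 1 holds and $\ell\mu_1h\le m_0/2$. Let $V\ni\theta_0$ be a linear subspace of dimension $k\ge1$. Let $\mathcal E_V$ be the event that every unit vector $v\in V$ satisfies*

$$v^\top\nabla^2\hat R_n(\theta)v\le\Lambda\ \text{ for all }\theta\in\mathbb R^p,\qquad v^\top\nabla^2\hat R_n(\theta)v\ge\kappa\ \text{ for all }\theta\in V\cap B(\theta_0,2r_0).$$

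*Then $\mathbf P(\mathcal E_V)\ge1-2n^{5k}e^{-2nq^2}$.*

The main theorem involves two radii, which SHQR specifies up to constants. We take

$$\eta_0=\frac{A_0b}{m_0^2},\qquad \eta_1=A_1\Big(m_0-\frac{A_2b}{h}\Big), \tag{4}$$

where

$$A_0=\max\Big(\frac{16\sqrt\ell}{\gamma\tau},\frac{2048\ell r}{\gamma^2}\Big),\qquad A_1=\min\Big(\frac{\gamma}{16\ell\tau},\frac r{\sqrt\ell}\Big),\qquad A_2=\frac{32}{\gamma}\max(1,\mu_2^{-1/2}).$$

These have the required forms

$$\eta_0=m_0^{-2}\Big(C_1h^2+C_2\frac{\delta}{1-\delta}\Big),\qquad \eta_1=C_3m_0-C_4h-C_5\frac{\delta}{(1-\delta)h},$$

with positive constants free of $n,p,h,m_0,\alpha,\delta$ and $g$. The population statement through which SHQR introduces the radii also holds with this choice (Remark A.1).

**Theorem 3.3** (Theorem 3.3 of SHQR). *Suppose that Assumption 1 holds, $\|\theta_0\|\le r/3$ and $\eta_1>0$. Let $\pi\in(0,1)$ and $C_\pi=64L^2\tau^2/\pi$, and suppose that*

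$$\{C_\pi(p\log n)/n\}^{1/2}\le\{(1-\delta)\ell\mu_2h^2+\delta\}\tau. \tag{5}$$

*Then the following hold simultaneously with probability at least $1-\pi$.*

(a) $\langle\theta-\theta_0,\nabla\hat R_n(\theta)\rangle>0$ *for all $\theta\in\mathbb R^p$ with $\|\theta-\theta_0\|>\eta_0$.*

(b) $\lambda_{\min}\{\nabla^2\hat R_n(\theta)\}\ge2(1-\delta)\ell\tau^3\eta_1$ *for all $\theta\in B(\theta_0,\eta_1)$.*

*If also $2\eta_0<\eta_1$, then $\hat R_n$ has exactly one stationary point $\hat\theta_n$. It lies in $B(\theta_0,\eta_0)$, it is the unique solution of (2), and it has the following properties.*

(c) *With $C=\tau^2/\pi$,*

$$\|\hat\theta_n-\theta_0\|\le\eta_0+\frac1{(1-\delta)\ell\tau^3\eta_1}\Big(\frac{Cp\log n}{n}\Big)^{1/2}.$$

(d) *Let $c_0=\kappa\min\{1,r_0/(2r)\}$ and $0<\eta\le1/\Lambda$, so that $0<1-c_0\eta<1$. From any $\theta_n(0)\in B(0,r)$, gradient descent with step size $\eta$, with or without projection onto $B(0,r)$, satisfies*

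$$\|\theta_n(k)-\hat\theta_n\|\le(1-c_0\eta)^k\|\theta_n(0)-\hat\theta_n\|.$$

This contains the statement in SHQR, which has $2\eta_0$ in (a), locates $\hat\theta_n$ in $B(\theta_0,(1+h)\eta_0)$, and gives (d) for squared norms with a leading constant. SHQR also imposes the second sample size condition

$$\{C_\pi(p\log n)/(nh^3)\}^{1/2}\le2(1-\delta)\ell\tau^3\eta_1, \tag{6}$$

of which we use only the consequence $\eta_1>0$. As in SHQR, the step size and the rate in (d) do not depend on $n$ or $p$. Throughout, we regard $\tau$ and the kernel as fixed, although the lists of dependencies in SHQR do not always mention them (see Remark A.2).

The proof gives the sharper bound

$$\|\hat\theta_n-\theta_0\|\le\frac8{\gamma\tau m_0}\left\{b+\frac1{1-\delta}\Big(\frac{2p}{\pi n}\Big)^{1/2}\right\}. \tag{7}$$

Thus the bias is amplified by $m_0^{-1}$ rather than $m_0^{-2}$. For Gaussian errors, small $\alpha$ and $h\asymp\delta^{1/2}$, this replaces the term $\delta/\alpha^2$ in Corollary 3.4 of SHQR by $\delta/\alpha$.

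### 3.2 The High-Dimensional Case

The penalized estimator solves

$$\min_{\|\theta\|\le r}\hat L_n(\theta),\qquad \hat L_n(\theta)=\hat R_n(\theta)+\lambda_n\|\theta\|_1. \tag{8}$$

The problem is convex, so its stationary points are its minimizers. Following SHQR, we assume bounded features and $n\le p^{100}$.

**Theorem 3.4** (Theorem 3.7 of SHQR). *Suppose that Assumption 1 holds, $\|\mathbf x\|_\infty\le M\tau$ almost surely, $n\le p^{100}$, $\|\theta_0\|\le r/3$, and $\|\theta_0\|_0\le s_0$ with $s_0\ge1$. For $\pi\in(0,1)$ there are constants $D_1,D_2$, depending only on $M,L,\mu_2,\ell,\tau,\gamma,r$ and $\pi$, such that if*

$$\lambda_n\ge D_1\big[\delta+h^2+h^{-3/2}\{(\log p)/n\}^{1/2}\big],$$

*then the following hold with probability at least $1-\pi$.*

(a) *Every stationary point $\hat\theta_n$ of (8) satisfies $\|\hat\theta_n-\theta_0\|\le\eta_0+4D_2m_0^{-2}s_0^{1/2}\lambda_n$.*

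(b) *If $\eta_0+4D_2m_0^{-2}s_0^{1/2}\lambda_n<\eta_1$, then (8) has exactly one stationary point, which is its global minimizer.*

The two further lower bounds on $n$ in SHQR are not needed, nor is its assumption that $\mathbf x$ has a density. The proof minimizes $\hat L_n$ over sparse vectors, where Lemma 3.2 applies, and then shows that the sparsity restriction is not binding.

## 4 Conclusion

The guarantees for smoothed high-quantile regression under contamination follow from a small gradient at $\theta_0$ and crude bounds on the curvature. In this argument the outliers shift the gradient by at most $\delta\tau$ in expectation, and they reduce the curvature only by the factor $1-\delta$. The quantile level sets both the size of the curvature and the radius on which it holds. No uniform approximation of the population gradient or Hessian is required in either dimension regime.

## Appendix: Proofs

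Let $v$ be a unit vector and $\xi$ an independent standard normal variable. Assumption 1(b) gives

$$\mathbf Ee^{\langle\mathbf x,v\rangle^2/(4\tau^2)}=\mathbf Ee^{\xi\langle\mathbf x,v\rangle/(\sqrt2\tau)}\le\mathbf Ee^{\xi^2/4}=\sqrt2,\qquad \mathbf E\langle\mathbf x,v\rangle^2\le\tau^2,\qquad \mathbf E\langle\mathbf x,v\rangle^4\le16\tau^4. \tag{A.1}$$

The second bound comes from expanding Assumption 1(b) at $u=0$. The third follows from the first and $e^z\ge1+z^2/2$ for $z\ge0$.

### A.1 Proof of Lemma 3.1

(a) Since $\int tK(t)\,dt=0$ and $f_0$ is $\ell$-Lipschitz,

$$\big|\mathbf E_{f_0}\{\psi_h(\epsilon)\mid\mathbf x\}\big|=\Big|\int K(t)\{F_0(ht\mid\mathbf x)-F_0(0\mid\mathbf x)-htf_0(0\mid\mathbf x)\}\,dt\Big|\le\ell\mu_2h^2.$$

As $|\psi_h|\le1$, the mixture satisfies $|\mathbf E\{\psi_h(\epsilon)\mid\mathbf x\}|\le(1-\delta)b$. The first claim now follows from (3) and $\mathbf E|\langle\mathbf x,v\rangle|\le\tau$. The second follows from independence and $\mathbf E\|\mathbf x\|^2\le\tau^2p$.

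(b) Put $a=\langle\theta-\theta_0,\mathbf x\rangle$. Because $K\ge0$, we may drop the outliers:

$$\mathbf E\{K_h(\epsilon-a)\mid\mathbf x\}\ge(1-\delta)\int K(t)f_0(a+ht\mid\mathbf x)\,dt\ge(1-\delta)(m_0/2-\ell|a|).$$

For $\theta\in B(\theta_0,2r_0)$, Cauchy–Schwarz and (A.1) give $\mathbf E\{|a|\langle\mathbf x,v\rangle^2\}\le8r_0\tau^3$. Hence

$$v^\top\nabla^2R(\theta)v\ge(1-\delta)(\gamma\tau^2m_0/2-8\ell r_0\tau^3)=2\kappa.$$

The left side is at most $L\tau^2/h=\Lambda/16$, so $q\le1/32$. ∎

### A.2 Proof of Lemma 3.2

We may assume $nq^2\ge1$, since the probability bound is negative otherwise. In particular $n\ge1024$. Write

$$Q(\theta,v)=v^\top\nabla^2\hat R_n(\theta)v,\qquad N(v)=\Big(\frac1n\sum_{i=1}^n\langle\mathbf x_i,v\rangle^2\Big)^{1/2}.$$

*One pair.* Fix $\theta\in B(\theta_0,2r_0)$ and a unit vector $v$. By (3), $Q(\theta,v)$ is an average of independent copies of a variable $Z\ge0$. Lemma 3.1(b) and (A.1) give $\mathbf EZ\ge2\kappa$ and $\mathbf EZ^2\le\Lambda^2/16$. Apply Markov's inequality to $e^{-tnQ}$ with $t=8\kappa/\Lambda^2$, and use $e^{-z}\le1-z+z^2/2$ for $z\ge0$. This gives

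$$\mathbf P\{Q(\theta,v)<3\kappa/2\}\le\exp\{n(-t\kappa/2+t^2\Lambda^2/32)\}=e^{-2nq^2}.$$

Likewise, (A.1) gives $\mathbf P\{N(v)>2\tau\}\le(\sqrt2/e)^n\le e^{-2nq^2}$.

*All pairs.* For $0<\varepsilon\le1$, the unit ball and the unit sphere of $V$ each contain an $\varepsilon$-net with at most $(3/\varepsilon)^k$ points (Vershynin, 2018, Corollary 4.2.13). Take a $2r_0n^{-2}$-net of $V\cap B(\theta_0,2r_0)$ and an $n^{-2}$-net of the unit sphere of $V$. They form at most $(3n^2)^{2k}\le n^{5k}$ pairs. With the stated probability, $Q\ge3\kappa/2$ and $N\le2\tau$ at all of these pairs.

On that event, the maximum $N^*$ of the seminorm $N$ on the sphere satisfies $N^*\le2\tau+N^*/2$, so $N^*\le4\tau$. Since $K_h\le L/h$, this proves the upper bound $Q\le\Lambda$.

It also gives $|\langle\mathbf x_i,u\rangle|\le4\tau\sqrt n\|u\|$ for $u\in V$. Since $K_h$ is $L/h^2$-Lipschitz, moving first $\theta$ and then $v$ to the nearest net points changes $Q$ by at most

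$$\frac{\Lambda}{n^2}\Big(\frac{8\tau r_0}{h}\sqrt n+2\Big)\le\frac{2\Lambda}{n}\le2\Lambda q^2\le\frac\kappa2.$$

Here we used $8\tau r_0/h=\gamma m_0/(4\ell h)\le1/(m_0h)\le1/q\le\sqrt n$. The lower bound $Q\ge\kappa$ follows. ∎

### A.3 Proof of Theorem 3.3

Both theorems use the identity

$$\nabla\hat R_n(\theta)-\nabla\hat R_n(\theta')=H(\theta',\theta)(\theta-\theta'),\qquad H(\theta',\theta)=\int_0^1\nabla^2\hat R_n\{\theta'+t(\theta-\theta')\}\,dt.$$

The matrix $H$ is positive semidefinite, and on $\mathcal E_V$ it satisfies $v^\top Hv\le\Lambda$ for unit $v\in V$. If moreover $\theta,\theta'\in V$ and $\|\theta'-\theta_0\|\le r_0$, then the part of the segment within distance $r_0$ of $\theta'$ lies in $B(\theta_0,2r_0)$. Therefore

$$v^\top H(\theta',\theta)v\ge\kappa\min\{1,r_0/\|\theta-\theta'\|\}. \tag{A.2}$$

*Step 1: the constants.* The definitions and $m_0\le\sqrt\ell$ give

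$$\eta_1\le\min(2r_0,r),\qquad \kappa=4(1-\delta)\ell\tau^3r_0\ge2(1-\delta)\ell\tau^3\eta_1. \tag{A.3}$$

The condition $\eta_1>0$ gives $\ell\mu_2h^2\le b<m_0h/A_2$. Hence $h<m_0/(A_2\ell\mu_2)$, and so

$$b<\gamma^2m_0^2/(1024\ell). \tag{A.4}$$

In particular $\ell\mu_1h\le(2\ell b)^{1/2}\le m_0/2$, so both lemmas apply. The bound $b<m_0h/A_2$ also gives $(1-\delta)b<4Lq$. The right side of (5) equals $(1-\delta)\tau b$, so (5) yields

$$nq^2\ge4(p\log n)/\pi. \tag{A.5}$$

*Step 2: the event.* By Lemma 3.2 and (A.5), $\mathcal E_{\mathbb R^p}$ fails with probability at most $2n^{-3p/\pi}\le2\cdot8^{-1/\pi}\le\pi/2$. By Lemma 3.1(a) and Markov's inequality, with probability at least $1-\pi/2$,

$$d:=\frac{\|\nabla\hat R_n(\theta_0)\|}{\kappa}\le\frac{8b}{\gamma\tau m_0}+\frac\tau\kappa\Big(\frac{2p}{\pi n}\Big)^{1/2}\le\frac{16b}{\gamma\tau m_0}, \tag{A.6}$$

where the last inequality uses (5). We work on both events from now on. Then $d\le\eta_0$ by (4), and $d<r_0$ by (A.4).

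*Step 3: parts (a)–(c).* Part (b) is immediate from $\mathcal E_{\mathbb R^p}$ and (A.3). If $t=\|\theta-\theta_0\|>d$, then (A.2) with $\theta'=\theta_0$ gives

$$\langle\theta-\theta_0,\nabla\hat R_n(\theta)\rangle\ge\kappa t\{\min(t,r_0)-d\}>0,$$

which proves (a).

Thus, outside $B(\theta_0,d)$, the risk $\hat R_n$ increases along every ray from $\theta_0$. A minimizer $\hat\theta_n$ over that ball is therefore a global minimizer, and hence stationary. For any other $\theta$ we have $\nabla\hat R_n(\theta)=H(\hat\theta_n,\theta)(\theta-\hat\theta_n)\ne0$ by (A.2), so the stationary point is unique.

If $2\eta_0<\eta_1$, then $\|\hat\theta_n\|\le r/3+\eta_0<r$ by (A.3), so $\hat\theta_n$ is the unique solution of (2). Since $\|\hat\theta_n-\theta_0\|\le d$, the first inequality in (A.6) gives (7). With (A.3) and $\log n>1/2$, it also gives (c).

*Step 4: part (d).* For $\theta\in B(\hat\theta_n,2r)$, the eigenvalues of $H=H(\hat\theta_n,\theta)$ lie in $[c_0,\Lambda]$. Consequently

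$$\|\theta-\eta\nabla\hat R_n(\theta)-\hat\theta_n\|=\|(I_p-\eta H)(\theta-\hat\theta_n)\|\le(1-c_0\eta)\|\theta-\hat\theta_n\|,$$

and $0<c_0\eta\le q<1$. Projection onto $B(0,r)$ cannot increase the distance to $\hat\theta_n\in B(0,r)$. The iterates start in $B(\hat\theta_n,2r)$, so they remain there, and (d) follows by induction. ∎

**Remark A.1** (Theorem 3.1 of SHQR). If (A.4) holds, Lemma 3.1 lets us run Step 3 with $R$ in place of $\hat R_n$ and with $d=8b/(\gamma\tau m_0)\le\eta_0/2$. So $R$ has exactly one stationary point, and it lies in $B(\theta_0,\eta_0/2)$. If (A.4) fails, then $\eta_0\ge2r$. In either case every stationary point in $B(0,r)$ is within $\eta_0$ of $\theta_0$. When $\eta_1>0$, (A.4) holds, and Lemma 3.1(b) with (A.3) gives $\lambda_{\min}(\nabla^2R)\ge4(1-\delta)\ell\tau^3\eta_1$ on $B(\theta_0,\eta_1)$. When $\eta_0<\eta_1$, the stationary point is feasible. These are the three assertions of that theorem.

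**Remark A.2** (dependence of the constants). SHQR does not list $\tau$ among the arguments of the constants in $\eta_1$, but this dependence is unavoidable. For $\delta=0$, its population Hessian bound forces $4\ell\tau^3\eta_1\le\tau^2\sup f_0$.

SHQR also lists $\mu_1$ there, where (4) uses $\mu_2$. The choice (4) is what lets us drop (6) and state (a) on all of $\mathbb R^p$. To use only $\mu_1$, take $\eta_1=A_1[m_0-2\ell\mu_1h-\delta/\{(1-\delta)h\}]$, keep (6), and assume $h<1$ as in Lemma 3.2 of SHQR. Then (A.3) and $\ell\mu_1h\le m_0/2$ still hold, and (6) gives (A.5) once $C_\pi$ is also at least $1024L^2\tau^4/\pi$. This proves (b), and the rest of the proof is unchanged under (A.4). If (A.4) fails, then $\eta_0\ge2r$, so (a) is vacuous on the feasible ball and $2\eta_0<\eta_1$ is impossible.

### A.4 Proof of Theorem 3.4

*Step 1: the constants.* Write $\lambda=\lambda_n$ and $c=r/(3D_2)$, and take $D_1\ge1$. If $s_0^{1/2}\lambda\ge cm_0^2$, the bound in (a) is at least $4r/3$. Then (a) holds for every feasible point, and the hypothesis of (b) fails because $\eta_1\le r$.

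We may therefore assume $s_0^{1/2}\lambda<cm_0^2$. The lower bound on $\lambda$ then gives

$$h^2\le cm_0^2,\qquad s_0\log p\le c^2nh^3m_0^4\le c^2\sqrt\ell\,(256L/\gamma)^3nq^3. \tag{A.7}$$

In this proof put $d=3s_0^{1/2}\lambda/(2\kappa)$, so that $d\le24s_0^{1/2}\lambda/(\gamma\tau^2m_0)\le24cm_0/(\gamma\tau^2)$. Since $m_0\le\sqrt\ell$, a sufficiently large $D_2$ ensures

$$h\le1,\qquad \ell\mu_1h\le m_0/2,\qquad d<\min\big(r_0,\ 2r/3,\ 4D_2m_0^{-2}s_0^{1/2}\lambda\big).$$

It suffices to show that $\hat L_n$ has a unique minimizer over $\mathbb R^p$ and that this minimizer lies in $B(\theta_0,d)$.

*Step 2: the event.* By Hoeffding (1963), an average of $n$ independent variables in $[-a,a]$ deviates from its mean by more than $t$ with probability at most $2e^{-nt^2/(2a^2)}$. Apply this to each coordinate of the gradient and use Lemma 3.1(a). With probability at least $1-\pi/2$,

$$\|\nabla\hat R_n(\theta_0)\|_\infty\le(1-\delta)\tau b+M\tau\{2\log(4p/\pi)/n\}^{1/2}\le\lambda/2. \tag{A.8}$$

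The last inequality holds for large $D_1$, because $h\le1$ and $p\ge2$.

Let $S_0$ be the support of $\theta_0$ and let $s=\lceil10s_0/q\rceil\le11s_0/q$. Call $S\subseteq\{1,\dots,p\}$ *admissible* if $S\supseteq S_0$ and $|S|\le s$, and let $V_S$ be the space of vectors supported on $S$. There are at most $p^s$ maximal admissible sets. By Lemma 3.2 and $n\le p^{100}$, the events $\mathcal E_{V_S}$ hold for all admissible $S$ except with probability $2\exp(501s\log p-2nq^2)$. By (A.7), $nq^2/(s\log p)$ is at least a constant multiple of $c^{-2}$, so this probability is at most $\pi/2$ for large $D_2$. We work on these events and (A.8).

*Step 3: the best sparse vector is close to $\theta_0$.* Let $\hat\theta$ minimize $\hat L_n$ over the union of the admissible spaces $V_S$. It exists because $\hat L_n$ is continuous and $\hat L_n(\theta)\ge\lambda\|\theta\|_1$. Put $u=\nabla\hat R_n(\hat\theta)$, $\Delta=\hat\theta-\theta_0$ and $H=H(\theta_0,\hat\theta)$, so that $H\Delta=u-\nabla\hat R_n(\theta_0)$. For every admissible $S$ with $\hat\theta\in V_S$, optimality on $V_S$ gives

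$$|u_j|\le\lambda,\qquad u_j\hat\theta_j=-\lambda|\hat\theta_j|\qquad(j\in S). \tag{A.9}$$

By (A.8) and (A.9), the product $(H\Delta)_j\Delta_j$ is at most $3\lambda|\Delta_j|/2$ for $j\in S_0$, and it is nonpositive otherwise. Together with (A.2), this gives

$$\kappa\|\Delta\|\min(\|\Delta\|,r_0)\le\Delta^\top H\Delta\le\kappa d\|\Delta\|.$$

Since $d<r_0$, we obtain $\|\Delta\|\le d$ and $\Delta^\top H\Delta\le\kappa d^2$.

*Step 4: it is the unique global minimizer.* For admissible $S$ and unit $v\in V_S$, Cauchy–Schwarz gives $(v^\top H\Delta)^2\le(v^\top Hv)(\Delta^\top H\Delta)\le\Lambda\kappa d^2$. Hence

$$\sum_{j\in S}(H\Delta)_j^2\le\frac{9s_0\lambda^2}{4q}.$$

Let $J=S_0\cup\{j:|u_j|\ge\lambda\}$, which contains the support of $\hat\theta$. By (A.8), $|(H\Delta)_j|\ge\lambda/2$ for $j\in J\setminus S_0$. So every admissible $S\subseteq J$ has $|S|\le s_0+9s_0/q<s$. It follows that $|J|<s$, since otherwise $J$ would have an admissible subset of size $s$.

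Thus (A.9) holds on $J$, while $|u_j|<\lambda$ off $J$. For any $\theta\in\mathbb R^p$,

$$\hat L_n(\theta)-\hat L_n(\hat\theta)=\big\{\hat R_n(\theta)-\hat R_n(\hat\theta)-\langle u,\theta-\hat\theta\rangle\big\}+\sum_{j=1}^p(\lambda|\theta_j|+u_j\theta_j).$$

Both terms are nonnegative. The second is positive if $\theta\notin V_J$. The first is positive if $\theta\in V_J\setminus\{\hat\theta\}$, because on $\mathcal E_{V_J}$ the convex function $\hat R_n$ has positive curvature at $\hat\theta$ along $V_J$. Hence $\hat\theta$ is the unique minimizer. ∎

## References

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics*, **37**, 1705–1732.

Chinot, G. (2019). ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels. arXiv:1910.10923.

d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. In *International Conference on Machine Learning*. arXiv:2009.14774.

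Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *Journal of Business & Economic Statistics*, **39**, 338–357.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *Journal of Econometrics*, **232**, 367–388.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13–30.

Huber, P. J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, **35**, 73–101.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, **46**, 33–50.

Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, **4**, Article 15.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *The Annals of Statistics*, **46**, 2747–2774.

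Negahban, S. N., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, **27**, 538–557.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, **166**, 1175–1194.

Polyak, B. T. (1987). *Introduction to Optimization*. Optimization Software, New York.

SHQR. *Smoothed High-Quantile Regression in Low and High Dimensions under Data Contamination*. Manuscript.

Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: Convolution smoothing and concave regularization. *Journal of the Royal Statistical Society, Series B*, **84**, 205–233.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, **55**, 2183–2202.

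Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *The Annals of Statistics*, **36**, 1567–1594.

Zhang, R., Mei, Y., Shi, J. and Xu, H. (2022). Robustness and tractability for nonconvex M-estimators. *Statistica Sinica*, **32**, 1295–1316.
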